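# Graph Partitioning with Cancellations: Low-Discrepancy Cuts in Semi-random Graphs and Signed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semi-random model of Makarychev, Makarychev and Vijayaraghavan, edges between clusters appear independently with probability $\varepsilon$, and an adversary chooses the edges inside clusters. Known algorithms for this model look for a *sparse* cut. We show how to find a *random-looking* cut, one of small discrepancy.

Suppose that $\varepsilon$ is known, $d=\varepsilon n\ge\ln^8 n$, and no random edges are deleted. For every fixed $\eta>0$ and arbitrary clusters, we find in polynomial time a partition that refines the planted one up to an $\eta$ fraction of vertex pairs. Its discrepancy is $O(n\sqrt d)$, the order of the random fluctuations. We also recover $k$ equal clusters, up to a small constant error, whenever every cut inside a cluster has discrepancy at least $Ck\sqrt{\varepsilon/n}$ per vertex pair. This is within a constant factor of the Kesten–Stigum bound for the stochastic block model, yet the clusters need not be random, expanding or even connected. If the adversary may delete random edges, these results hold for one-sided discrepancy.

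Our method also gives worst-case approximation algorithms for partitioning arbitrary symmetric real matrices under the discrepancy objective. The ratios are $O(\log^{5/2}n)$ for Balanced Cut (bi-criteria) and $O(\log^3 n)$ for Multicut.

## 1 Introduction

### 1.1 Overview

Graph partitioning algorithms usually search for a cut with few edges. In planted models, however, the hidden cut has a more specific property: its edges are noise. Makarychev, Makarychev and Vijayaraghavan [17] proposed a model that assumes this and nothing else.

**Definition 1.1** (Semi-random model [17]). *Fix a set $V$ of $n$ vertices, a partition $\mathcal P$ of $V$ into clusters, and $\varepsilon\in(0,1)$. Let $d=\varepsilon n$.*

1. *Each pair of vertices from different clusters becomes an edge independently with probability $\varepsilon$. Call the set of these edges $E_R$.*
2. *An adversary, who sees $E_R$, adds arbitrary edges inside the clusters.*
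3. *In the model* with deletions, *the adversary also deletes any subset of $E_R$. In the model* without deletions, *this step is omitted.*

For two equal clusters and $d\ge\sqrt{\log n}(\log\log n)^2$, the algorithm of [17] finds an $\Omega(1)$-balanced cut with $O(\varepsilon n^2)$ edges. It approximately recovers the clusters if both have edge expansion at least $C\varepsilon n$, for a large constant $C$. As noted in [17], recovery requires some assumption, since the adversary can turn the whole graph into $G(n,\varepsilon)$.

This obstruction is very far from the sufficient condition. In $G(n,\varepsilon)$, the clusters have internal cuts that look just like the planted cut. Is that the only obstruction? And can an efficient algorithm locate a cut using only the fact that it looks random? We answer both questions positively, up to constant factors and for polylogarithmic or larger $d$, when "looks random" is measured by discrepancy.

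**Discrepancy.** Let $e(X,Y)$ be the number of edges between disjoint sets $X$ and $Y$, and let
$$\operatorname{disc}(X,Y)=\max_{X'\subseteq X,\;Y'\subseteq Y}\big|\,e(X',Y')-\varepsilon|X'||Y'|\,\big|.$$
The discrepancy of a partition is the maximum of $\operatorname{disc}(L,V\setminus L)$ over all unions $L$ of its parts. The *one-sided* discrepancy $\operatorname{disc}^+$ is defined in the same way without the absolute value. In the next two statements, discrepancy means $\operatorname{disc}$ in the model without deletions and $\operatorname{disc}^+$ in the model with deletions.

A planted bisection has about $nd/4$ random edges, but its discrepancy is only $O(n\sqrt d)$. Our first result matches this with no assumption on the clusters.

**Informal Theorem** (Theorems 3.2 and 3.3). *Let $d\ge\ln^8n$ and fix $\eta>0$. Given a semi-random graph and $\varepsilon$, a polynomial-time algorithm finds, with high probability, a partition of discrepancy $O(n\sqrt d)$ that separates all but $\eta n^2$ of the pairs separated by $\mathcal P$. If $\mathcal P$ is a bisection, it also finds a cut with sides of size $(1/2\pm\eta)n$ and discrepancy $O(n\sqrt d)$. This cut has at most*
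$$\varepsilon n^2/4+O(n\sqrt d)$$
*edges.*

The discrepancy bound is optimal. For a planted bisection without deletions and $\varepsilon\le1/2$, every cut with sides of size at least $n/3$ has discrepancy $\Omega(n\sqrt d)$ (Appendix B).

**Informal Theorem** (Theorem 6.2). *Let $d\ge\ln^8n$, and let $\mathcal P$ consist of $k$ clusters of equal size. Suppose that every split $(X,Y)$ of every cluster has discrepancy at least $g|X||Y|$, where*
$$g\ge C\eta^{-2}\,k\sqrt{\varepsilon/n}.$$
*Given the graph, $\varepsilon$ and $\eta$, a polynomial-time algorithm recovers $\mathcal P$ up to $O(\eta n)$ vertices with high probability.*

The formal statement allows unequal clusters and exempts very unbalanced splits. Here are three ways to read it.

- *Expanding clusters.* It suffices that every split of a cluster has edge density at least $\varepsilon+g$, even with deletions. For two equal clusters and fixed $\eta$, this density is $(1+O(1/\sqrt d))\varepsilon$, compared with $C\varepsilon$ in [17].
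- *Clusters with no expansion.* Consider two equal clusters and no deletions. Let each cluster be a disjoint union of two $G(n/4,2\varepsilon)$ graphs. The clusters are disconnected, and the planted bisection costs about twice as much as the cheapest one. Still, the formal condition holds with $g=\varepsilon/4$, and we recover the planted bisection.
- *The stochastic block model.* If $k\le\sqrt n$ and the clusters are random graphs of density $p$, the formal condition holds with high probability once $|p-\varepsilon|\ge C\eta^{-2}k\sqrt{\varepsilon/n}$. For fixed $\eta$, this is a constant multiple of the Kesten–Stigum bound. For $k\le n^{1/2-\Omega(1)}$, that bound is conjectured to be the limit of efficient algorithms, and low-degree lower bounds support the conjecture [8, 6].

For two clusters without deletions and $\varepsilon\le1/2$, the order of $g$ is optimal unconditionally (Appendix B).

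**Worst-case matrices.** Subtracting $\varepsilon$ from the adjacency matrix gives a matrix $B$ with entries of both signs. The planted cut is light in $B$ only because these entries cancel. We can ask for such a cut in any symmetric matrix, replacing $e(X',Y')-\varepsilon|X'||Y'|$ by the sum of $B$ over $X'\times Y'$. This is the problem of permuting $B$ so that it is close to block diagonal in cut norm. For nonnegative $B$, it is ordinary graph partitioning.

**Informal Theorem** (Theorem 7.1). *For arbitrary symmetric matrices and the discrepancy objective, Balanced Cut has a bi-criteria $O(\log^{5/2}n)$ approximation, and Multicut has an $O(\log^3n)$ approximation.*

**Limitations.** Our semi-random results need a higher power of $\log n$ in the degree than [17], and they have a weaker dependence on $\eta$. They do not subsume the results of [17] on very small sets. Our constants are large, and we have not optimized them.

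### 1.2 Prior Research

The constant factor guarantee of [17] was extended to permutation-invariant noise in [18]. Cohen-Addad, d'Orsi and Mousavifar [7] obtained it in almost linear time. These algorithms control the number of cut edges up to a constant factor, so they work at the scale $nd$. Ours work at the scale $n\sqrt d$. An approximation scheme is known for Correlation Clustering in a different semi-random model, in which noise flips edge labels [19].

Classical recovery results at the scale of the fluctuations assume randomness *inside* the clusters. This includes the work of Boppana [3] and its extension to monotone adversaries by Feige and Kilian [10]. It also includes the semidefinite programming results of Guédon and Vershynin [13], Montanari and Sen [21], and [20]. Guédon and Vershynin use Grothendieck's inequality to control the noise, as we do.

**Other Related Research.** For nonnegative weights, Balanced Cut and Multicut have $O(\sqrt{\log n})$ and $O(\log n)$ approximations, respectively [15, 2, 12]. A constant factor for Balanced Cut would refute the Small Set Expansion Hypothesis [22]. For signed weights, Alon and Naor [1] approximate the discrepancy of a *given* cut. Weak regularity [11] allows a search over cuts of a bounded matrix with additive error $\delta n^2$, in time exponential in $\mathrm{poly}(1/\delta)$. We know of no earlier polylogarithmic approximation for finding a balanced cut of minimum discrepancy.

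**Comparison of Techniques.** We take two ideas from [14, 17]: distinguishing heavy from light vertices, and proving a structural theorem by a union bound over objects with short descriptions. Our rounding is the random partition of Calinescu, Karloff and Rabani [4], with the local growth analysis of [9]. Adding constraints when rounding fails is the round-or-cut method [5]. Entrywise multipliers are also used to localize operators in coarse geometry; see, for example, [23, 16]. The new ingredient is an analysis of metric rounding that preserves cancellations.

### 1.3 Our Techniques

The usual semidefinite relaxation produces a Gram matrix $\Gamma$ and a metric $\ell=1-\Gamma$. We require that the entrywise product $N=B\circ\ell$ have small cut norm. The standard analysis charges each cut edge to its own length. That destroys cancellations, since it bounds only $\sum|B_{uv}|$ over the cut.

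**Division.** On the pairs separated by our partition, $B=N/\ell$. So we must show that entrywise division by $\ell$ does not increase the cut norm much. We expand
$$1/\ell=1+\Gamma+\Gamma^2+\cdots.$$
Each entrywise power $\Gamma^m$ is again a Gram matrix of unit vectors. Multiplying by it does not increase the semidefinite version of the cut norm. Moreover, on separated pairs, $\Gamma^m$ is negligible unless both vertices are within about $1/m$ of the boundary of their parts. In a random partition, only about a $1/m$ fraction of the vertices is that close. Up to logarithms, the $m$-th term therefore costs a $1/m$ fraction of the norm of $N$. Summing gives the worst-case theorem.

**Removing the logarithms.** In the planted solution, $N$ is a random matrix, and it has two further properties. Its norm on a small set of vertices is much less than proportional to the size of the set. Its norm also drops when it is multiplied by a power of a matrix with mostly small entries and bounded factorization norm.

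Heavy vertices are seldom near the boundary, so the first property handles them. The second handles light vertices. The series now converges, and we lose only a constant factor. Both properties are convex constraints on $N$. There are too many to list, so we add them as the rounding needs them.

**Organization.** Section 2 gives definitions. Section 3 states the main technical theorem and applies it to partitioning. Section 4 presents the algorithm, and Section 5 proves the required properties of the noise. Section 6 treats recovery, and Section 7 treats worst-case matrices.

## 2 Preliminaries

Throughout, $n$ is sufficiently large, and hidden constants are absolute. We fix
$$\beta=2^{64},\qquad\theta=\beta^{-5}.$$
Matrices are indexed by $V\times V$, and pairs of vertices are ordered. We write $M\circ K$ for the entrywise product. **All matrix powers are entrywise**, and $K^0$ is the all-ones matrix. Let $M[U]=M\circ\mathbf 1_U\mathbf 1_U^T$ and $M(X,Y)=\sum_{u\in X,v\in Y}M_{uv}$. As usual, we treat semidefinite programs as solvable exactly; exponentially small errors do not affect the analysis.

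### 2.1 Matrix Norms

Let $\gamma_2(K)$ be the minimum of $\max_u|a_u|\cdot\max_v|b_v|$ over representations $K_{uv}=\langle a_u,b_v\rangle$ by Euclidean vectors. It is a norm, and taking tensor products shows that $\gamma_2(K\circ K')\le\gamma_2(K)\gamma_2(K')$. We write
$$\|M\|=\max\{\langle M,Z\rangle:\gamma_2(Z)\le1\}$$
for the dual norm. This is the semidefinite relaxation of the cut norm. The definitions give
$$\|M\circ K\|\le\gamma_2(K)\|M\|,\qquad\max_{u,v}|M_{uv}|\le\|M\|\le\sum_{u,v}|M_{uv}|.\tag{1}$$

**Fact 2.1** (Grothendieck's inequality; see [1]). *We have $\|M\|\le2\max_{y,z\in\{\pm1\}^V}y^TMz$. Equivalently, if $\gamma_2(Z)\le1$, then $Z=2\,\mathbb E[yz^T]$ for some random pair of sign vectors $(y,z)$.*

By semidefinite duality,
$$\|M\|=\min\Big\{\tfrac12\sum_u(a_u+a'_u):\begin{pmatrix}\operatorname{diag}(a)&-M\\-M^T&\operatorname{diag}(a')\end{pmatrix}\succeq0\Big\}.$$
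So $\|M\|\le b$ is a semidefinite constraint on $M$. Restricting an optimal pair $(a,a')$ to $U$ and setting $w=(a+a')/2$ gives the following.

**Fact 2.2.** *For every $M$ there are weights $w_u\ge0$ such that $w(V)=\|M\|$ and $\|M[U]\|\le w(U)$ for all $U\subseteq V$.*

### 2.2 Partitions and Discrepancy

For a partition $\mathcal Q$, let $\Gamma_{\mathcal Q}$ be the indicator matrix of pairs in the same part. Let $D_{\mathcal Q}=1-\Gamma_{\mathcal Q}$ be the indicator matrix of separated pairs. Then $\gamma_2(\Gamma_{\mathcal Q})\le1$ and $\gamma_2(D_{\mathcal Q})\le2$.

**Definition 2.3.** *For a symmetric matrix $B$ and disjoint sets $X,Y$, let $\operatorname{disc}(X,Y)$ and $\operatorname{disc}^+(X,Y)$ be the maxima of $|B(X',Y')|$ and $B(X',Y')$, respectively, over $X'\subseteq X$ and $Y'\subseteq Y$. For a partition $\mathcal Q$, let $\operatorname{disc}(\mathcal Q)$ be the maximum of $\operatorname{disc}(L,V\setminus L)$ over unions $L$ of parts of $\mathcal Q$. Define $\operatorname{disc}^+(\mathcal Q)$ likewise.*

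For a semi-random graph, $B$ is the adjacency matrix with $\varepsilon$ subtracted from every entry. The *noise matrix* $W$ has entries $W_{uv}=\mathbf 1[uv\in E_R]-\varepsilon$ on pairs separated by $\mathcal P$, and $0$ elsewhere. We treat both versions of the model at once, using the following notation.

| Model | $M\trianglelefteq M'$ means | $\operatorname{disc}^*$ means |
|---|---|---|
| without deletions | $M=M'$ | $\operatorname{disc}$ |
| with deletions | $M\le M'$ entrywise | $\operatorname{disc}^+$ |

In both cases $B\circ D_{\mathcal P}\trianglelefteq W$. Define
$$\operatorname{val}(\mathcal Q)=\min\{\|M\|:B\circ D_{\mathcal Q}\trianglelefteq M\}.$$

**Lemma 2.4.** *The following hold for every symmetric matrix $B$.*

1. *The common refinement of $\mathcal Q$ and $\mathcal Q'$ has value at most $\operatorname{val}(\mathcal Q)+\operatorname{val}(\mathcal Q')$.*
2. *If $L$ is a union of parts of $\mathcal Q$ and $P_1,\dots,P_t$ are disjoint, then $\sum_i\operatorname{disc}^*(P_i\cap L,P_i\setminus L)\le\operatorname{val}(\mathcal Q)$. In particular, $\operatorname{disc}^*(\mathcal Q)\le\operatorname{val}(\mathcal Q)$.*
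3. *For disjoint $X,Y$, we have $\|B\circ\mathbf 1_X\mathbf 1_Y^T\|\le8\operatorname{disc}(X,Y)$. Also, $\|B\circ D_{\mathcal Q}\|\le32\operatorname{disc}(\mathcal Q)$.*

*Proof.* Let $M$ and $M'$ attain $\operatorname{val}(\mathcal Q)$ and $\operatorname{val}(\mathcal Q')$.

(1) The pairs separated by the refinement have indicator $D_{\mathcal Q}+D_{\mathcal Q'}\circ\Gamma_{\mathcal Q}$. So we can use the matrix $M+M'\circ\Gamma_{\mathcal Q}$.

(2) Choose sets $X_i,Y_i$ and signs $\sigma_i$ such that $\sigma_iB(X_i,Y_i)$ attains the $i$-th discrepancy. In the one-sided case, take $\sigma_i=1$. The matrix $Z=\sum_i\sigma_i\mathbf 1_{X_i}\mathbf 1_{Y_i}^T$ is supported on separated pairs. Since the $P_i$ are disjoint, $\gamma_2(Z)\le1$. Thus $\langle B,Z\rangle\le\langle M,Z\rangle\le\|M\|$.

(3) A pair of sign vectors divides $X\times Y$ into four rectangles, so Fact 2.1 gives the first bound. For a uniformly random union $L$ of parts, $D_{\mathcal Q}=4\,\mathbb E[\mathbf 1_L\mathbf 1_{V\setminus L}^T]$. This gives the second. $\square$

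### 2.3 SDP Solutions and Padding

**Definition 2.5.** *An* SDP solution *is a positive semidefinite matrix $\Gamma$ with unit diagonal and nonnegative entries, such that $\ell(u,v)=1-\Gamma_{uv}$ satisfies the triangle inequality.*

Every $\Gamma_{\mathcal Q}$ is an SDP solution. For every SDP solution and every integer $m\ge0$,
$$\gamma_2(\Gamma^m)\le1,\qquad0\le\Gamma^m_{uv}\le e^{-m\ell(u,v)}.\tag{2}$$
Diameters and closed balls refer to $\ell$. Given a partition, $\operatorname{pad}(u)$ is the distance from $u$ to the nearest vertex in another part, or $\infty$ if there is none.

**Lemma 2.6** ([4, 9]; see Appendix A). *For every $\Delta>0$, we can sample in polynomial time a partition into parts of diameter at most $\Delta$ such that, for all $u$ and all $x>0$,*
$$\Pr[\operatorname{pad}(u)\le x]\le\frac{8x}{\Delta}\ln\frac{en}{|\operatorname{Ball}(u,x)|}.$$

### 2.4 Tests

The next definition lists everything our algorithms use about the noise. The absolute constant $C_0\ge1$ is fixed in Section 5.

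**Definition 2.7.** *A* test *is a pair $(K,b)$ of one of the following two kinds, where $U\subseteq V$ is nonempty.*

- *A* set test *has $K=\mathbf 1_U\mathbf 1_U^T$ and*
$$b=C_0|U|\big(\sqrt d\,(|U|/n)^{1/3}+\ln n\big).$$
- *A* power test *has $K=F^q$ for an integer $q\ge1$, and*
$$b=C_0\big(n\sqrt d\,\beta^{-2q}+16^q|U|\ln n\big).$$
*Here $F$ must have entries in $[0,1]$, vanish outside $U\times U$, satisfy $\gamma_2(F)\le4$, and have at most $\theta^qn^2$ entries greater than $\theta$.*

*A matrix $N$* passes *the test if $\|N\circ K\|\le b$. It* nearly passes *the test if $\|N\circ K\|\le2b$.*

Theorem 5.1 shows that, with probability at least $1-1/n$, the noise matrix $W$ passes all tests. This event depends only on $E_R$.

## 3 Low-Discrepancy Partitions and Applications

Our main technical theorem turns linear constraints satisfied by the planted partition into an actual partition of small discrepancy.

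**Theorem 3.1.** *There is a randomized algorithm that takes a graph, the numbers $\varepsilon$ and $\Delta\in(0,1)$, the version of the model, and a system $\Phi$ of linear constraints on $\Gamma$. It runs in expected time polynomial in the input size and $1/\Delta$. It either reports failure, or returns an SDP solution $\Gamma$ satisfying $\Phi$ and a partition $\mathcal Q$ such that*

- *every part of $\mathcal Q$ has diameter at most $\Delta$;*
- $\operatorname{val}(\mathcal Q)=O\big(n(\sqrt d+\ln^4n)/\Delta\big)$.

*If the graph is semi-random, $W$ passes all tests, and $\Gamma_{\mathcal P}$ satisfies $\Phi$, then the algorithm never reports failure.*

We prove it in Section 4.

**Conventions for this section and Section 6.** We assume $d\ge\ln^8n$, so the bound above is $O(n\sqrt d/\Delta)$. Each algorithm receives the graph, $\varepsilon$, the version of the model, and $\eta\in(0,1/2]$. It runs in expected time $\mathrm{poly}(n,1/\eta)$. Its guarantee holds whenever $W$ passes all tests. It therefore holds with probability at least $1-1/n$ over $E_R$, simultaneously for all choices of the adversary.

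### 3.1 Refining the Planted Partition

**Theorem 3.2.** *Let $d\ge\ln^8n$. Given a semi-random graph with any planted partition $\mathcal P$, we can find a partition $\mathcal Q$ with*
$$\operatorname{disc}^*(\mathcal Q)=O(\eta^{-2}n\sqrt d)$$
*such that at most $\eta n^2$ pairs are separated by $\mathcal P$ but not by $\mathcal Q$.*

*Proof.* Start with $\mathcal Q=\{V\}$. Run the algorithm of Theorem 3.1 with $\Delta=\eta/2$ and the single constraint
$$\langle\Gamma_{\mathcal Q},1-\Gamma\rangle\ge\eta n^2.\tag{3}$$
If it returns a partition $\mathcal Q'$, replace $\mathcal Q$ by the common refinement of $\mathcal Q$ and $\mathcal Q'$, and repeat. If it fails, output $\mathcal Q$.

In a successful round, the pairs not separated by $\mathcal Q'$ contribute at most $\eta n^2/2$ to the left side of (3). Every other pair contributes at most $1$. So at least $\eta n^2/2$ new pairs are separated, and there are at most $2/\eta$ successful rounds. Each adds $O(n\sqrt d/\eta)$ to $\operatorname{val}(\mathcal Q)$, and Lemma 2.4 gives the discrepancy bound.

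When the algorithm fails, $\Gamma_{\mathcal P}$ must violate (3). This is the second claim. $\square$

### 3.2 Balanced Cut

**Theorem 3.3.** *Let $d\ge\ln^8n$ and $\mathcal P=\{S,V\setminus S\}$. Given a semi-random graph and $|S|$, we can find a set $L$ with $\big||L|-|S|\big|\le\eta n$ and $\operatorname{disc}^*(L,V\setminus L)=O(\eta^{-4}n\sqrt d)$. In particular,*
$$e(L,V\setminus L)\le\varepsilon|L|(n-|L|)+O(\eta^{-4}n\sqrt d).$$

*Proof.* Apply Theorem 3.2 with $\eta^2$ in place of $\eta$. Every union of parts of $\mathcal Q$ has the required discrepancy. By dynamic programming, we find the union whose size is closest to $|S|$.

To see that it is close enough, form a random union by including each part $Q$ independently with probability $|Q\cap S|/|Q|$. Its size has mean $|S|$ and variance $\sum_Q|Q\cap S||Q\setminus S|\le\eta^2n^2$. So some union has size within $\eta n$ of $|S|$. $\square$

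## 4 The Partitioning Algorithm

Suppose that a partition $\mathcal Q$ separates only pairs at positive distance. For a matrix $N$, let $N_{\mathcal Q}$ have entries $N_{uv}/\ell(u,v)$ on separated pairs and $0$ elsewhere. The algorithm relies on the following lemma, which we prove in Section 4.2.

**Lemma 4.1** (Rounding). *Given an SDP solution $\Gamma$ and $\Delta\in(0,1)$, we can find in expected polynomial time a partition $\mathcal Q$ and a list of $O(\log n)$ tests with the following properties. All parts have diameter at most $\Delta$, and all separated pairs have positive distance. Every matrix $N$ that nearly passes the listed tests satisfies*
$$\|N_{\mathcal Q}\|=O\big(n(\sqrt d+\ln^4n)/\Delta\big).$$

---

**Partitioning Algorithm**

**Input:** the matrix $B$, the parameters $d$ and $\Delta$, and the constraints $\Phi$.

Start with an empty list of tests $\mathcal T$, and repeat the following steps.

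- **A.** Minimize $\|N\|_F^2=\sum_{u,v}N_{uv}^2$ over pairs $(\Gamma,N)$ such that
  - $\Gamma$ is an SDP solution satisfying $\Phi$;
  - $B\circ(1-\Gamma)\trianglelefteq N$, and $|N_{uv}|\le1$ for all $u,v$;
  - $N$ passes every test in $\mathcal T$.

  If this program is infeasible, report failure.
- **B.** Apply Lemma 4.1 to $\Gamma$, obtaining $\mathcal Q$ and a list of tests.
- **C.** If $N$ nearly passes all these tests, **return** $(\Gamma,\mathcal Q)$. Otherwise, add them to $\mathcal T$.

---

*Proof of Theorem 3.1.* Steps A and C are semidefinite programs. If $W$ passes all tests and $\Gamma_{\mathcal P}$ satisfies $\Phi$, then $(\Gamma_{\mathcal P},W)$ is always feasible. So the algorithm does not fail in this case.

Suppose that the algorithm returns. Dividing $B\circ\ell\trianglelefteq N$ by $\ell$ on the separated pairs gives $B\circ D_{\mathcal Q}\trianglelefteq N_{\mathcal Q}$. Hence $\operatorname{val}(\mathcal Q)\le\|N_{\mathcal Q}\|$, and Lemma 4.1 gives the bound.

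It remains to count iterations. Let $N$ and $N'$ be consecutive optima. For some newly added test $(K,b)$, we have $\|N\circ K\|>2b$ and $\|N'\circ K\|\le b$. Since $b\ge1$ and $K$ has entries in $[0,1]$,
$$1\le\|(N-N')\circ K\|\le\sum_{u,v}|N_{uv}-N'_{uv}|\le n\|N-N'\|_F.$$
The matrix $N$ is the point of minimum Frobenius norm in a convex set containing $N'$. Therefore
$$\|N'\|_F^2\ge\|N\|_F^2+\|N-N'\|_F^2\ge\|N\|_F^2+n^{-2}.$$
The objective never exceeds $n^2$, so there are $O(n^4)$ iterations. $\square$

### 4.1 The Division Lemma

Fix an SDP solution, a partition $\mathcal Q$ with $D=D_{\mathcal Q}$, and an integer $\alpha\ge1$. Define
$$J=\lceil3\log_\beta n\rceil,\qquad m_j=\alpha\beta^j,\qquad U_j=\Big\{u:\operatorname{pad}(u)\le\frac{5\ln n}{m_j}\Big\}\qquad(j\ge0).\tag{4}$$

**Lemma 4.2** (Division). *If $\operatorname{pad}(u)\ge1/(\alpha n^2)$ for all $u$, then every matrix $N$ satisfies*
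$$\|N_{\mathcal Q}\|\le O(\alpha)\Big(\|N\|+\sum_{j<J}\beta^j\,\big\|(N\circ D\circ\Gamma^{m_j})[U_j]\big\|\Big).$$

*Proof.* On separated pairs, $1/\ell=\sum_{i\ge0}\Gamma^i$. Let $\Lambda=\sum_{i<\alpha}\Gamma^i$ and $\Lambda_j=\sum_{i<m_{j+1}-m_j}\Gamma^i$. Grouping the terms of the series gives
$$N_{\mathcal Q}=N\circ D\circ\Lambda+\sum_{j<J}N\circ D\circ\Gamma^{m_j}\circ\Lambda_j+N_{\mathcal Q}\circ\Gamma^{m_J}.$$
By (2), $\gamma_2(\Lambda)\le\alpha$ and $\gamma_2(\Lambda_j)\le m_{j+1}$. So the first term has norm at most $2\alpha\|N\|$.

Since $m_J\ge\alpha n^3$, every entry of the last term is at most $\alpha n^2e^{-n}\|N\|$ in absolute value. By (1), this term has norm $O(\alpha)\|N\|$.

Now consider the $j$-th middle term. Its restriction to $U_j\times U_j$ has norm at most
$$m_{j+1}\big\|(N\circ D\circ\Gamma^{m_j})[U_j]\big\|.$$
A separated pair outside $U_j\times U_j$ has distance greater than $5\ln n/m_j$. By (2), its entry is at most $m_{j+1}n^{-5}\|N\|$ in absolute value. Since $\sum_{j<J}m_{j+1}\le2\alpha\beta n^3$, all such entries together contribute $O(\alpha)\|N\|$. $\square$

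### 4.2 Proof of the Rounding Lemma

Let $\alpha=\lceil1/\Delta\rceil$. Sample $\mathcal Q$ from Lemma 2.6 with diameter bound $1/\alpha$, and use the notation (4). Below, $j$ always ranges over $0\le j<J$.

**Heavy vertices near the boundary.** Let $J_0=\lceil16\log_\beta\ln n\rceil$. Since $\beta=16^{16}$,
$$\beta^{J_0/8}\ge\ln^2n,\qquad16^{J_0}\le16\ln n.\tag{5}$$
For $j<J_0$, let $q_j=j+1$ and $x_j=2q_j\ln(1/\theta)/m_j$, and define
$$H_j=\big\{u\in U_j:\operatorname{pad}(u)\le x_j\ \text{ and }\ |\operatorname{Ball}(u,x_j)|\ge\theta^{q_j}n/2\big\}.$$
For $j\ge J_0$, let $H_j=U_j$. Lemma 2.6 gives
$$\mathbb E|U_j|=O(n\beta^{-j}\ln^2n)\ \text{ for all }j,\qquad\mathbb E|H_j|=O(n\beta^{-j}q_j^2)\ \text{ for }j<J_0.\tag{6}$$
The second bound has no factor $\ln n$, because it concerns only vertices with large balls.

Call $\mathcal Q$ *good* if $\operatorname{pad}(u)\ge1/(\alpha n^2)$ for all $u$, and
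$$\sum_j\beta^{7j/8}|H_j|\le C_1n,\qquad\sum_j\beta^j|U_j|+\sum_{j<J_0}16^j\beta^j|U_j|\le C_1n\ln^3n.\tag{7}$$
By Lemma 2.6, the padding condition fails with probability $O(\ln n/n)$. By (5) and (6), the first expression in (7) has expectation
$$O(n)\Big(\sum_{j<J_0}q_j^2\beta^{-j/8}+\ln^2n\sum_{j\ge J_0}\beta^{-j/8}\Big)=O(n).$$
The second has expectation $O(n\ln^2n)(J+16^{J_0})=O(n\ln^3n)$. By Markov's inequality, $\mathcal Q$ is good with probability at least $1/2$ when $C_1$ is a large constant. We can check whether it is good, so we resample until it is.

**The tests.** We list the set tests for $V$ and for every nonempty $H_j$. For $j<J_0$, let $p_j=\lfloor m_j/q_j\rfloor$, which is at least $m_j/(2q_j)$, and let
$$F_j=\Gamma^{p_j}\circ D\circ\big(\mathbf 1_{U_j}\mathbf 1_{U_j}^T-\mathbf 1_{H_j}\mathbf 1_{H_j}^T\big).$$
If $U_j$ is nonempty, we also list the power test with $F=F_j$, $q=q_j$ and $U=U_j$.

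We check that this is a valid test. The entries of $F_j$ lie in $[0,1]$, and $\gamma_2(F_j)\le1\cdot2\cdot2$. Suppose that $(F_j)_{uv}>\theta$. Then $u,v\in U_j$ are separated, and (2) gives $\ell(u,v)\le x_j$. So both vertices have padding at most $x_j$. They are not both in $H_j$. Hence one of them has fewer than $\theta^{q_j}n/2$ vertices in its ball of radius $x_j$, and this ball contains the other. There are at most $\theta^{q_j}n^2$ such pairs, as required.

**The norm bound.** Let $N$ nearly pass the listed tests. Then $\|N\|=O(n\sqrt d+n\ln n)$. We have
$$(N\circ D\circ\Gamma^{m_j})[U_j]=N[H_j]\circ D\circ\Gamma^{m_j}+N\circ F_j^{q_j}\circ\Gamma^{m_j-p_jq_j},$$
where the second term is absent for $j\ge J_0$. The two terms have norms at most $2\|N[H_j]\|$ and $\|N\circ F_j^{q_j}\|$.

By (7), $|H_j|^{4/3}n^{-1/3}=O(n\beta^{-7j/6})$. The set tests therefore give
$$\sum_j\beta^j\|N[H_j]\|=O\Big(n\sqrt d\sum_j\beta^{-j/6}+\ln n\sum_j\beta^j|U_j|\Big)=O(n\sqrt d+n\ln^4n).$$
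The power tests give
$$\sum_{j<J_0}\beta^j\|N\circ F_j^{q_j}\|=O\Big(n\sqrt d\sum_j\beta^{-j}+\ln n\sum_{j<J_0}16^j\beta^j|U_j|\Big)=O(n\sqrt d+n\ln^4n).$$
Substituting these bounds into Lemma 4.2 proves Lemma 4.1. $\square$

## 5 Structural Theorem

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for every $\mathcal P$ and $\varepsilon$, the noise matrix $W$ passes all tests with probability at least $1-1/n$.*

*Proof.* We first bound the correlation of $W$ with matrices that have short descriptions. We then express the tests as averages of such matrices, in the manner of Maurey's empirical method.

**Union bound.** Let $r=64/\theta$. A *$U$-sign vector* has entries $\pm1$ on $U$ and $0$ elsewhere. Let $\mathcal Z(U,q)$ be the set of entrywise products of $q$ matrices of the form
$$\frac8r\sum_{i=1}^ry_iz_i^T,$$
where all $y_i,z_i$ are $U$-sign vectors. These products have entries of absolute value at most $8^q$. Over all sets $U$ of size $s$, there are at most $\binom ns4^{srq}\le e^h$ of them, where
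$$h=h(s,q)=s\ln(en/s)+2srq.$$

For a fixed $Z$, the sum $\langle W,Z\rangle=\sum_{u<v}W_{uv}(Z_{uv}+Z_{vu})$ has independent terms of mean zero. Its variance is at most $2\varepsilon\|Z\|_F^2$. By Bernstein's inequality, with probability at least $1-e^{-2h}$,
$$\langle W,Z\rangle\le O\big(\sqrt{\varepsilon h}\,\|Z\|_F+8^qh\big).\tag{8}$$
For $1\le s\le n$, we have $s\ln(en/s)\ge\ln(en)$. Hence $\sum_{s,q}e^{-h(s,q)}\le1/n$. So, with probability at least $1-1/n$, inequality (8) holds for all $U$, all $q$ and all $Z\in\mathcal Z(U,q)$. Assume that it does.

**Set tests.** Let $s=|U|$. For $U$-sign vectors $y$ and $z$, the matrix $8yz^T$ lies in $\mathcal Z(U,1)$. By Fact 2.1 and (8),
$$\|W[U]\|=O\Big(s\sqrt{d\,(s/n)\ln(en/s)}+s\ln n\Big).$$
This suffices, because $x\ln(e/x)=O(x^{2/3})$ on $(0,1]$.

**Power tests.** Let $F,q,U$ be as in Definition 2.7. By Fact 2.1, $F=8\,\mathbb E[yz^T]$ for a random pair of $U$-sign vectors. Use $rq$ independent copies of this pair to form a random $Z\in\mathcal Z(U,q)$. Each entry of each of its $q$ independent factors has mean $F_{uv}$ and variance at most $64/r=\theta$. Therefore
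$$\mathbb EZ=F^q,\qquad\mathbb EZ_{uv}^2\le(F_{uv}^2+\theta)^q.$$
Summing separately over the entries with $F_{uv}>\theta$ and the others, we get
$$\mathbb E\|Z\|_F^2\le\theta^qn^2\cdot2^q+n^2(2\theta)^q=2(2\theta)^qn^2.$$

For any sign vectors $y,z$, the matrix $Z\circ yz^T$ also lies in $\mathcal Z(U,q)$, since the signs can be absorbed into the first factor. It has the same Frobenius norm as $Z$. By convexity, Fact 2.1 and (8),
$$\|W\circ F^q\|\le\mathbb E\|W\circ Z\|=O\big(\sqrt{\varepsilon h}\;n(2\theta)^{q/2}+8^qh\big).$$
In the first term, use $h=O(nq)$ and $\sqrt q\,(2\theta)^{q/2}\le(4\theta)^{q/2}\le\beta^{-2q}$. In the second, use $h=O(q|U|\ln n)$ and $q8^q\le16^q$. The result is $O(n\sqrt d\,\beta^{-2q}+16^q|U|\ln n)$, as required. $\square$

**Remark.** The proof uses only that the entries of $W$ above the diagonal are independent, centered, bounded by $1$, and of variance at most $\varepsilon$. So the discrepancy and recovery guarantees also hold for known non-uniform edge probabilities $\varepsilon_{uv}\le\varepsilon$. In that case, $B$ is obtained by subtracting $\varepsilon_{uv}$ from entry $(u,v)$.

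## 6 Recovering the Planted Partition

A partition of low discrepancy can split a cluster only along cuts that look random. We now exclude such cuts.

**Definition 6.1.** *A cluster $P$ is $(g,\eta)$-irreducible if every split of $P$ into two sets $X$ and $Y$ satisfies*
$$\operatorname{disc}^*(X,Y)\ge g\big(|X||Y|-\eta|P|^2\big).$$

Let $\tau=\sum_{P\in\mathcal P}|P|^2$ be the number of pairs inside clusters, and let $k=n^2/\tau$. If the clusters have equal size, then $k$ is their number. We use the conventions of Section 3.

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Let $d\ge\ln^8n$. Suppose that every cluster of a semi-random graph is $(g,\eta)$-irreducible, where*
$$g\ge C\eta^{-2}k\sqrt{\varepsilon/n}.$$
*Then, without knowing $k$ or $g$, we can find a partition $\mathcal Q$ such that $\Gamma_{\mathcal Q}$ and $\Gamma_{\mathcal P}$ differ in at most $12\eta\tau$ entries. If the clusters have equal size, then some matching of parts to clusters misclassifies only $O(\eta n)$ vertices.*

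**Algorithm.** For $\tau'=n,n+1,\dots,n^2$, run the algorithm of Theorem 3.1 with $\Delta=\eta$ and the constraint $\sum_{u,v}\Gamma_{uv}\le\tau'$. Return the first partition found.

*Proof of Theorem 6.2.* The matrix $\Gamma_{\mathcal P}$ satisfies the constraint for $\tau'=\tau$, so the algorithm stops at some $\tau'\le\tau$. All entries of $\Gamma$ are nonnegative, and $\Gamma_{uv}\ge1-\eta$ within each part. Hence
$$\sum_{Q\in\mathcal Q}|Q|^2\le\frac{\tau}{1-\eta}\le(1+2\eta)\tau.\tag{9}$$

Let $\nu_1$ be the number of pairs separated by $\mathcal Q$ but not by $\mathcal P$. Let $\nu_2$ be the number separated by $\mathcal P$ but not by $\mathcal Q$. For a uniformly random union $L$ of parts of $\mathcal Q$,
$$\mathbb E\sum_{P\in\mathcal P}|P\cap L||P\setminus L|=\nu_1/4.$$
Fix a union $L$ for which the sum is at least $\nu_1/4$. By irreducibility and Lemma 2.4,
$$g(\nu_1/4-\eta\tau)\le\sum_{P\in\mathcal P}\operatorname{disc}^*(P\cap L,P\setminus L)\le\operatorname{val}(\mathcal Q)=O(n\sqrt d/\eta).$$
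The assumption on $g$ says that $g\eta\tau\ge Cn\sqrt d/\eta$. So $\nu_1\le5\eta\tau$ when $C$ is large enough. By (9),
$$\nu_2=\sum_Q|Q|^2-(\tau-\nu_1)\le7\eta\tau.$$
This proves the first claim.

Now suppose that all clusters have size $n/k$. Let $Q(P)$ be a part with the largest intersection with $P$. The cluster $P$ contributes at least $|P|\,|P\setminus Q(P)|$ to $\nu_1$. Hence $\sum_P|P\setminus Q(P)|\le5\eta n$.

Match $P$ to $Q(P)$ if their intersection contains more than half of each set. No part is matched twice. An unmatched cluster either has $|P\setminus Q(P)|\ge|P|/2$, or contributes at least $|P\cap Q(P)|\,|Q(P)\setminus P|\ge|P|^2/4$ to $\nu_2$. So at most $10\eta k+28\eta k$ clusters are unmatched, and $O(\eta n)$ vertices are misclassified. $\square$

## 7 Second Setting: Arbitrary Signed Matrices

In this section, $B$ is any symmetric matrix with rational entries, and $\trianglelefteq$ is equality. No tests are needed.

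**Theorem 7.1.** *There are randomized polynomial-time algorithms with the following guarantees, each holding with probability at least $1/2$.*

1. (Balanced Cut) *Let $n$ be even, and let $\mathrm{OPT}$ be the minimum discrepancy of a bisection. The algorithm finds a cut whose sides have size $\Omega(n)$ and whose discrepancy is $O(\log^{5/2}n)\,\mathrm{OPT}$.*
2. (Multicut) *Given terminal pairs $(s_i,t_i)$, let $\mathrm{OPT}$ be the minimum discrepancy of a partition that separates every pair. The algorithm finds such a partition with discrepancy $O(\log^3n)\,\mathrm{OPT}$.*

**Lemma 7.2.** *Fix an SDP solution and an integer $\alpha\ge1$. Let $\mathcal Q$ be a random partition with $\Pr[\operatorname{pad}(u)\le x]\le\alpha x$ for all $u$ and $x>0$. Then, with probability at least $2/3$,*
$$\operatorname{disc}(\mathcal Q)\le O(\alpha\log^2n)\,\|B\circ\ell\|.$$

*Proof.* Let $N=B\circ\ell$, and let $w$ be the weights given by Fact 2.2 for $N$. These weights do not depend on $\mathcal Q$. The padding condition of Lemma 4.2 holds with probability at least $1-1/n$. When it holds, $N_{\mathcal Q}=B\circ D_{\mathcal Q}$.

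By (1) and (2), $\|(N\circ D_{\mathcal Q}\circ\Gamma^{m_j})[U_j]\|\le2w(U_j)$. Also, $\mathbb E\,w(U_j)\le5\beta^{-j}\ln n\,\|N\|$. So the sum in Lemma 4.2 has expectation $O(\log^2n)\|N\|$. Markov's inequality and Lemma 2.4 complete the proof. $\square$

*Proof of Theorem 7.1.* Minimize $\|B\circ\ell\|$ over SDP solutions. For Balanced Cut, impose $\sum_{u,v}\ell(u,v)\ge n^2/2$. For Multicut, impose $\ell(s_i,t_i)=1$ for all $i$. By Lemma 2.4, the optimum is at most $32\,\mathrm{OPT}$.

For Multicut, apply Lemma 2.6 with $\Delta=1/2$. The resulting partition separates all terminal pairs, and Lemma 7.2 applies with $\alpha=\lceil16\ln(en)\rceil$.

For Balanced Cut, we use the structure theorem of Arora, Rao and Vazirani [2]. Given unit vectors whose squared distances satisfy the triangle inequality and have average $\Omega(1)$, it finds two sets $S,T$ of size $\Omega(n)$ at squared distance $\Omega(1/\sqrt{\log n})$. It does so in polynomial time, with high probability. Apply it to vectors with Gram matrix $\Gamma$, whose squared distances are $2\ell$.

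Let $\rho=\ell(S,T)$. Choose $t$ uniformly in $(0,\rho)$, and set $L=\{u:\ell(u,S)<t\}$. Then $L$ contains $S$ and is disjoint from $T$. By the triangle inequality, $\operatorname{pad}(u)\ge|\ell(u,S)-t|$. So Lemma 7.2 applies with $\alpha=\lceil2/\rho\rceil=O(\sqrt{\log n})$. $\square$

## A Proof of Lemma 2.6

We include the standard argument of [4, 9]. Choose $R$ uniformly in $[\Delta/4,\Delta/2]$, and choose a uniformly random order of $V$. Assign each vertex to the first vertex within distance $R$ of it. The resulting parts have diameter at most $\Delta$.

The probability bound is trivial for $x>\Delta/8$, so let $x\le\Delta/8$. List the vertices as $v_1,v_2,\dots$ by increasing distance from $u$. Let $v_i$ be the first vertex in the random order with $\ell(u,v_i)\le R+x$. If $\ell(u,v_i)\le R-x$, then all of $\operatorname{Ball}(u,x)$ is assigned to $v_i$.

Thus $\operatorname{pad}(u)\le x$ requires an index $i$ such that $R-x<\ell(u,v_i)\le R+x$ and $v_i$ precedes $v_1,\dots,v_{i-1}$. For a given $i$, this has probability at most $(8x/\Delta)/i$. Since $R-x\ge x$, it is possible only for $i>|\operatorname{Ball}(u,x)|$. Summing over these $i$ gives the bound. $\square$

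## B Optimality

**Proposition B.1.** *Let $\varepsilon\le1/2$ and $d\ge\ln^8n$, and consider a planted bisection $\{S,T\}$ in the model without deletions. There is an absolute constant $c>0$ such that the following hold with high probability.*

1. *For all choices of the adversary, every cut with sides of size at least $n/3$ has discrepancy at least $cn\sqrt d$.*
2. *If the adversary makes the graph $G(n,\varepsilon)$, then both clusters are $(c\sqrt{\varepsilon/n},0)$-irreducible.*

In the second case, the distribution of the graph does not depend on the bisection. So no algorithm can recover it.

*Proof.* Let $X,Y$ be disjoint sets such that $e(X,Y)\ge\varepsilon|X||Y|/2$ and every $u\in X$ has $\deg_Y(u)\le2d$ neighbors in $Y$. Let $M=B\circ\mathbf 1_X\mathbf 1_Y^T$. In the definition of $\|M\|$, take $a_u$ to be the normalized $u$-th row of $M$, and take $b_v$ to be the $v$-th basis vector. Each edge gives an entry of at least $1/2$. So, by Lemma 2.4,
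$$8\operatorname{disc}(X,Y)\ge\|M\|\ge\sum_{u\in X}\frac{\sqrt{\deg_Y(u)}}2\ge\frac{e(X,Y)}{2\sqrt{2d}}=\Omega\big(\sqrt{\varepsilon/n}\,\big)|X||Y|.\tag{10}$$

For the first claim, let $(L,V\setminus L)$ be the cut. By symmetry, assume that $|L\cap S|\ge|L|/2$. Then $X=L\cap S$ and $Y=T\setminus L$ both have at least $n/6$ vertices. By Chernoff and union bounds, with high probability all such pairs $X\subseteq S$, $Y\subseteq T$ satisfy the assumptions of (10).

For the second claim, the same bounds show that, with high probability, every split of $S$ and every split of $T$ satisfies the assumptions of (10). $\square$
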